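\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]

\def\z{{\bf z}}
\def\rho{{\varrho}}
\def\mm{{\bf M}}

\title{A leave-one-out proof of the $N/m$ bound\\ for universal estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dziedziul and Wolnik proved that the regression estimator built from $m$
observations and a partition of unity with $N$ elements has mean square
sampling error $O(N/m)$. We obtain their theorem by taking the expectation of
one deterministic inequality for weighted means. No variances and no
perturbation bounds for quotients are needed. We also give a short proof of
their estimate in probability, with better constants.
\end{abstract}

{\bf Keywords:} nonparametric regression, learning theory, leave-one-out.

Mathematics Subject Classification: 68T05, 41A36, 62G05.

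\section{Introduction}

Binev, Cohen, Dahmen, DeVore and Temlyakov \cite[Corollary 2.2]{BCDDT} bounded
the mean square sampling error of the piecewise constant estimator on $N$ cells
by $O(\frac Nm\log N)$. Dziedziul and Wolnik \cite{DW} removed the logarithm and
replaced the cells by an arbitrary partition of unity. This note gives another
proof of their theorem.

Each coefficient of the estimator is a quotient of two empirical means, and its
denominator may be small or zero. The proof in \cite{DW} sets aside the
vanishing denominators, applies a perturbation inequality for quotients, and
bounds the variances of the numerator and the denominator. The shortest earlier
form of this argument known to us is the one for self-normalized importance
sampling \cite[Theorem 2.1]{APSS}, which can be applied to each coefficient.
That form is also brief, but it still rests on the perturbation step and the two
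variances. Our proof omits these steps, because it never compares an empirical
denominator with its mean. The error of a coefficient is written exactly as the
expectation of a sum, and this sum is bounded for every sample.

\bigskip

We work in the setting of \cite{CS,BCDDT,DW}. Let $\rho$ be a Borel probability
measure on $Z=X\times Y$, where $X=[0,1]^d$ and $Y=[-A,A]$. Write $\rho_X$ for
its marginal on $X$ and $\|\cdot\|$ for the norm of $L^2(X,\rho_X)$. The sample
$\z$ consists of independent points $z_j=(x_j,y_j)$, $j=1,\ldots,m$, with law
$\rho$. The object to be estimated is {\bf the regression function}
\[
f_\rho(x)=\int_Y y\,d\rho(y|x).
\]
By a partition of unity we mean a family $\mm=\{M_v\}_{v\in T}$ of $N=|T|$
measurable functions $M_v:X\to[0,1]$ with $\sum_{v\in T}M_v=1$. The indicators
of the cells of a partition form such a family, as do the hat functions of a
triangulation.

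Throughout, $0/0$ is read as $0$. Put $\rho_v=\int_X M_v\,d\rho_X$ and
\[
c_v=\frac{1}{\rho_v}\int_X f_\rho M_v\,d\rho_X
   =\frac{1}{\rho_v}\int_Z yM_v(x)\,d\rho,
\qquad
c_v(\z)=\frac{\sum_{j=1}^m y_jM_v(x_j)}{\sum_{j=1}^m M_v(x_j)}.
\]
The approximation of $f_\rho$ and its estimator are
\[
Q_\mm f_\rho=\sum_{v\in T}c_vM_v,\qquad f_\z=\sum_{v\in T}c_v(\z)M_v .
\]
Whether or not the denominators vanish, $c_v$ and $c_v(\z)$ lie in $[-A,A]$ and
satisfy, for every real $t$,
\begin{equation}\label{mean}
\begin{split}
\int_Z M_v(x)(t-y)\,d\rho&=(t-c_v)\rho_v,\\
\sum_{j=1}^m M_v(x_j)(t-y_j)&=(t-c_v(\z))\sum_{j=1}^m M_v(x_j).
\end{split}
\end{equation}
As in \cite{DW}, Jensen's inequality with the weights $M_v(x)$, integrated over
$X$, reduces the problem to single coefficients:
\begin{equation}\label{jensen}
\|Q_\mm f_\rho-f_\z\|^2\le\sum_{v\in T}\rho_v\,(c_v(\z)-c_v)^2 .
\end{equation}

\bigskip

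Here is the main theorem of \cite{DW}, with an explicit constant.

\begin{theorem}\label{main}
For every $\rho$ and every partition of unity $\mm$ with $N$ elements,
\[
E\|Q_\mm f_\rho-f_\z\|^2\le\frac{8A^2N}{m+1}.
\]
\end{theorem}

\noindent
{\sc Proof}. Fix $v$ and draw one more independent observation $z_0=(x_0,y_0)$.
Let $b$ be the coefficient $c_v(\cdot)$ computed from all of $z_0,\ldots,z_m$,
and let $b_j$ be the one computed with $z_j$ left out. Then
\[
b=p_jy_j+(1-p_j)b_j,\qquad\text{where}\quad
p_j=\frac{M_v(x_j)}{M_v(x_0)+\dots+M_v(x_m)} .
\]
Hence $|b_j-b|\le 2Ap_j$, and $\sum_jp_j\le1$. The quadratics
\[
\varphi_j(t)=M_v(x_j)(t-y_j)(t-c_v)
\]
satisfy $|\varphi_j'|\le4A$ on $[-A,A]$. Also $\sum_j\varphi_j(b)=0$, since $b$
is the weighted mean of the $y_j$. So for every sample
\begin{equation}\label{det}
\sum_{j=0}^m\varphi_j(b_j)\le 4A\sum_{j=0}^m|b_j-b|\le 8A^2 .
\end{equation}
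By \eqref{mean}, $E\varphi_j(t)=\rho_v(t-c_v)^2$ for each fixed $t$. Since $b_j$
is independent of $z_j$ and has the law of $c_v(\z)$, the expectation of
\eqref{det} reads
\[
(m+1)\,\rho_v\,E(c_v(\z)-c_v)^2\le 8A^2 .
\]
Sum over $v$ and use \eqref{jensen}. \hfill$\Box$

\bigskip

Bounding a risk by the effect of leaving out one observation is a well-known
method. For least squares see Forster and Warmuth \cite{FW}, and for
exp-concave losses see Koren and Levy \cite{KL} and Gonen and Shalev-Shwartz
\cite{GS}. The formula for $b-b_j$ is standard too. Kuzborskij and
Szepesv\'ari \cite[Proposition 2]{KS} use it to study the concentration of
weighted means. What we add is the use of \eqref{det} to prove
Theorem \ref{main}. We do not improve the unspecified constant in $O(N/m)$: in
place of our $8$, the computation in \cite{DW} gives $5$ and that in
\cite{APSS} gives $4$.

\bigskip

The rate of estimation now follows just as in \cite{DW}. For $s>0$, write
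$f_\rho\in{\cal A}^s$ if there is a constant $C$ such that, for each $N\ge1$,
some partition of unity $\mm_N$ with $N$ elements satisfies
$\|f_\rho-Q_{\mm_N}f_\rho\|\le CN^{-s}$.

\begin{theorem}
If $f_\rho\in{\cal A}^s$ and $f_\z$ is built from $\mm_N$ with
$N=\lfloor m^{1/(1+2s)}\rfloor$, then
\[
E\|f_\rho-f_\z\|^2\le\left(2^{1+2s}C^2+16A^2\right)m^{-2s/(1+2s)} .
\]
\end{theorem}

\noindent
{\sc Proof}. By Theorem \ref{main} the left side is at most
$2C^2N^{-2s}+16A^2N/m$, and $\frac12m^{1/(1+2s)}\le N\le m^{1/(1+2s)}$.
\hfill$\Box$

\bigskip

The remaining result of \cite{DW}, which extends \cite[Theorem 2.1]{BCDDT},
bounds the probability of an error larger than $\eta$ by
$4N\exp(-3m\eta^2/(128A^2N))$. Its proof uses Bernstein's inequality twice, a
threshold for $\rho_v$, and a lower bound for the empirical denominator. Here
too the denominator can be ignored, because the sign of a single sum decides
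whether a weighted mean exceeds a given level. This is the classical device for
location $M$-estimators; see \cite{H,C}.

\begin{theorem}
For every partition of unity $\mm$ with $N$ elements and every $\eta>0$,
\[
{\rm Prob}\{\|Q_\mm f_\rho-f_\z\|>\eta\}
\le 2N\exp\left(-\frac{m\eta^2}{16A^2N}\right).
\]
\end{theorem}

\noindent
{\sc Proof}. We first show that for every $v$ and every $\epsilon>0$
\begin{equation}\label{tail}
{\rm Prob}\{c_v(\z)>c_v+\epsilon\}
\le\exp\left(-\frac{m\rho_v\epsilon^2}{16A^2}\right).
\end{equation}
Put $t=c_v+\epsilon$. We may assume $t\le A$, as otherwise the event is empty;
in particular $\epsilon\le2A$. The independent variables
$\xi_j=M_v(x_j)(y_j-t)$ satisfy
\[
|\xi_j|\le 2A,\qquad E\xi_j=-\rho_v\epsilon,\qquad E\xi_j^2\le4A^2\rho_v .
\]
By \eqref{mean}, $c_v(\z)>t$ implies $\sum_{j=1}^m\xi_j\ge0$. Take
$\lambda=\epsilon/(8A^2)$, so that $|\lambda\xi_j|\le1$. Markov's inequality
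and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give
\[
{\rm Prob}\{c_v(\z)>t\}\le\left(Ee^{\lambda\xi_1}\right)^m
\le\left(1-\frac{\rho_v\epsilon^2}{16A^2}\right)^m,
\]
which proves \eqref{tail}. Replacing $y$ by $-y$ gives the same bound for the
event $c_v(\z)<c_v-\epsilon$.

If $\|Q_\mm f_\rho-f_\z\|>\eta$, then by \eqref{jensen} some $v$ with
$\rho_v>0$ has $|c_v(\z)-c_v|>\eta/\sqrt{N\rho_v}$. Apply the two bounds with
$\epsilon=\eta/\sqrt{N\rho_v}$ and sum over these $v$. \hfill$\Box$

\end{document}
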